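\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\title{\Large Dimension-free sum-of-squares certificates on the hypercube:\\ {\large The optimal rate for symmetric polynomials and a classification of primitive symmetry groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry is known to shrink the semidefinite programs in the sum-of-squares hierarchy. We show that it also controls the level that is needed. Let $p$ be a symmetric polynomial of degree $m$ with $0\le p\le1$ on the hypercube $[-1,1]^n$, and let $0<\eps\le1$. We prove that $p+\eps$ has a Putinar certificate of degree $O(m^9/\sqrt\eps)$, whatever the number of variables. For bounds that are uniform in $n$, the dependence on $\eps$ is optimal, already for $m=2$. We then determine the families of primitive permutation groups $G\le S_n$ whose invariant polynomials obey a degree bound that is polynomial in $m/\eps$ and independent of $n$. They are exactly the families with $\log|G|\ge n^{\Omega(1)}$, and they include the symmetries of graphs and of $k$-uniform hypergraphs for fixed $k$. For all other families of primitive groups, such a bound fails even for Schm\"udgen certificates and $\eps=1/4$.
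\end{abstract}

\section{Introduction}

Let $H_n=[-1,1]^n$ be the hypercube, cut out by the polynomials $g_i=1-x_i^2$. For even $r$, the truncated quadratic module $M_{n,r}$ consists of the polynomials
$$
\sigma_0+\sum_{i=1}^n\sigma_ig_i,
$$
where the $\sigma_i$ are sums of squares and every term has degree at most $r$. Allowing products of the $g_i$ as well gives the truncated preordering $\cT_{n,r}\supseteq M_{n,r}$. The substitution $x_i\mapsto2x_i-1$ transfers all our statements to $[0,1]^n$ with generators $x_i-x_i^2$. We call a polynomial $p$ \emph{normalized} if $0\le p\le1$ on $H_n$.

Polak~\cite{Polak} used the symmetric group to reduce the semidefinite program (SDP) that decides whether a symmetric polynomial lies in $M_{n,r}$. At a fixed degree $r$, the size of the reduced program is bounded independently of $n$; see also~\cite{GatermannParrilo,Riener}. This leaves open how large $r$ has to be. Without symmetry, there are normalized cubics $p$ for which a certificate of $p+1/4$ needs degree linear in $n$~\cite{GrigorievParity,Schoenebeck}. Our first result shows that for symmetric polynomials the number of variables plays no role, and it gives the exact rate of convergence.

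\begin{theorem}\label{thm:sym}
There is an absolute constant $C$ such that the following holds for all $n,m\ge1$ and $0<\eps\le1$. Every normalized symmetric polynomial $p\in\R[x_1,\ldots,x_n]$ of degree at most $m$ satisfies
$$
p+\eps\in M_{n,r}\qquad\text{for all even }r\ge Cm^9/\sqrt\eps.
$$
Conversely, for each even $r\ge2$ there is a normalized symmetric quadratic $p$ in $n=r+1$ variables such that $p+\eps\notin\cT_{n,r}$ whenever $\eps<1/(r(r+2))$.
\end{theorem}

For each fixed $m\ge2$, the worst-case error at degree $r$, taken over all dimensions, is therefore $\Theta(r^{-2})$. The upper bound is the new part. The converse follows at once from a result of Grigoriev~\cite{GrigorievKnapsack} and Laurent~\cite{Laurent}.

We next ask how much symmetry a dimension-free bound requires. For $1\le k\le\ell/2$ and $t\ge1$, let $\Omega(\ell,k,t)$ be the set of $t$-tuples of $k$-element subsets of $[\ell]$. The groups $S_\ell^t$ and $A_\ell^t$ act on it componentwise. For $k=2$ and $t=1$, this is the action on the edge variables of a graph by relabelling its vertices.

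\begin{theorem}\label{thm:hyper}
There is an absolute constant $C$ such that the following holds for all $m\ge1$ and $0<\eps\le1$. Let $p$ be a normalized $A_\ell^t$-invariant polynomial of degree at most $m$, in $n$ variables indexed by $\Omega(\ell,k,t)$. Then $p+\eps\in M_{n,r}$ for all even $r\ge(2ktm/\eps)^{Ckt}$.
\end{theorem}

\begin{theorem}\label{thm:small}
There are absolute constants $c,C>0$ such that the following holds. Let $G\le S_n$ be transitive, $n\ge2$, and put $b=\lceil\log_2|G|\rceil$. If $n\ge Cb^3$, then there is a normalized $G$-invariant polynomial $p$ of degree at most $Cb^2$ such that $p+1/4\notin\cT_{n,r}$ for all even $r\le cn/b$.
\end{theorem}

For primitive groups, these two theorems combine into a complete answer. The proof uses the classification of finite simple groups, through a theorem of Mar\'oti~\cite{Maroti}.

\begin{theorem}\label{thm:class}
Let $\mathcal G$ be a set of primitive groups $G\le S_n$, where $n=n(G)$ may vary. The following are equivalent.
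\begin{enumerate}[(i)]
\item There is a constant $c$ such that, for all $G\in\mathcal G$, $m\ge1$ and $0<\eps\le1$, every normalized $G$-invariant $p$ of degree at most $m$ satisfies $p+\eps\in M_{n,r}$ for all even $r\ge(2m/\eps)^c$.
\item There is a constant $c$ such that, for all $G\in\mathcal G$ and $m\ge1$, every normalized $G$-invariant $p$ of degree at most $m$ satisfies $p+1/4\in\cT_{n,r}$ for all even $r\ge(2m)^c$.
\item There is a constant $\gamma>0$ such that $\log_2|G|\ge n^\gamma$ for all but finitely many $G\in\mathcal G$.
\item There is a constant $\kappa$ such that all but finitely many $G\in\mathcal G$ contain, after relabelling the points, a group $A_\ell^t$ acting on $\Omega(\ell,k,t)$ with $kt\le\kappa$.
\end{enumerate}
\end{theorem}

\paragraph{Motivation.}
The search for explicit Putinar-type error bounds on the hypercube goes back to De Klerk and Laurent~\cite{KlerkLaurent}, and it is the origin of the conjecture studied in~\cite{Polak}. For fixed $n$ and $m$, Laurent and Slot~\cite{LaurentSlot} proved the rate $O(r^{-2})$ for the preordering. For the quadratic module, Baldi and Slot~\cite{BaldiSlot} obtained $O(r^{-1})$, and Gribling, de Klerk and Vera~\cite{GKV} obtained $O(r^{-2}\log^3r)$. Taveira Blomenhofer et al.~\cite{Optimal} recently announced the optimal rate $\Theta(r^{-4})$, with formally verified proofs. All these bounds depend on $n$. They do not apply when $n$ is large compared with $r$, which is where symmetry reduction is most useful. Theorem~\ref{thm:sym} covers this regime, and shows that the best exponent valid uniformly in $n$ is $2$ rather than $4$.

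Symmetric problems in all dimensions at once have also been studied. Lov\'asz and Szegedy~\cite{LovaszSzegedy} proved an approximate Positivstellensatz for graph densities. Debus and Schabert~\cite{DebusSchabert} proved any-dimensional versions of the theorems of P\'olya and Reznick for symmetric functions. Levin and Chandrasekaran~\cite{LevinChandrasekaran} used de Finetti theorems to bound the limit of a sequence of symmetric problems by an $n$-dimensional problem, with error $O(1/n)$. In our setting $p$ needs to be nonnegative in one dimension only, and the certificate is an exact identity in the standard quadratic module. Moreover, the error is measured against the range of $p$, which can be exponentially smaller in $m$ than its coefficients.

\paragraph{Contribution.}
We prove Theorem~\ref{thm:sym} on the moment side. A pseudo-expectation is reweighted by squares, as in~\cite{BRS,BKS}, until it is concentrated. Fixing each coordinate separately would cost a degree proportional to $n$. Instead, we localize the first $m$ power means directly, to accuracy $\mathrm{poly}(m)/r$. When $n$ is smaller than $r$, we also localize all coordinates simultaneously, to accuracy about $n/r$. A Shapley--Folkman argument~\cite{Starr} then rounds to a point of the cube, and it divides this second error by $n$. The main technical step is a localization result (Proposition~\ref{prop:loc}) that uses no products of the generators and loses no factor $\log n$. The latter feature is in the spirit of the robust quantum algorithms of~\cite{BNRW}.

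Theorem~\ref{thm:class} is modelled on the classification, by Ben-David et al.~\cite{BenDavid}, of the primitive groups that allow superpolynomial quantum speedups. As in that work and in Chailloux's~\cite{Chailloux}, the upper bound uses Zhandry's random maps with small range~\cite{Zhandry}. To turn the resulting approximation into an exact certificate, we invert an averaging operator, as in the polynomial kernel method~\cite{FangFawzi,LaurentSlot}. For the lower bound we follow~\cite{BenDavid} in making a hard instance invariant. Here this has to be done by a low-degree polynomial that is bounded on the whole cube.

\paragraph{Structure.}
Section~\ref{sec:pseudo} collects facts about pseudo-expectations, and Section~\ref{sec:loc} proves the localization result. Theorem~\ref{thm:sym} is proved in Section~\ref{sec:sym}, Theorem~\ref{thm:hyper} in Section~\ref{sec:hyper}, and Theorems~\ref{thm:small} and~\ref{thm:class} in Section~\ref{sec:groups}. Section~\ref{sec:remarks} contains further remarks. Inside proofs, $C$ denotes an absolute constant whose value may change from line to line.

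\section{Pseudo-expectations on the hypercube}\label{sec:pseudo}

A \emph{pseudo-expectation of order $d$} is a linear functional $L$ on $\R[x]_{\le2d}$ that is nonnegative on $M_{n,2d}$ and has $L(1)=1$. We extend $L$ linearly to complex polynomials. On those of degree at most $d$ it defines a seminorm $\|f\|_L=L(f\bar f)^{1/2}$, for which the Cauchy--Schwarz inequality holds.

\begin{lemma}\label{lem:dual}
Every pseudo-expectation $L$ of order $d$ satisfies $|L(x^\alpha)|\le1$ for $|\alpha|\le2d$. If $\deg p\le2d$ and $L(p)>-\eps$ for all such $L$, then $p+\eps\in M_{n,2d}$.
\end{lemma}
\begin{proof}
By telescoping, $1-x^{2\alpha}\in M_{n,2d}$ for $|\alpha|\le d$. Hence, for $|\alpha|,|\beta|\le d$,
$$
2(1\pm x^{\alpha+\beta})=(x^\alpha\pm x^\beta)^2+(1-x^{2\alpha})+(1-x^{2\beta})\in M_{n,2d}.
$$
This gives the first claim, and shows that $1$ is an interior point of $M_{n,2d}$. If $p+\eps\notin M_{n,2d}$, then some nonzero functional $L$ is nonnegative on $M_{n,2d}$ and has $L(p+\eps)\le0$. Since $1$ is an interior point, $L(1)>0$. Rescaling $L$ contradicts the hypothesis.
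\end{proof}

\begin{defn}
A real polynomial $u$ is a \emph{$D$-feature} if $\deg u\le D$ and $1-u^2\in M_{n,2D}$.
\end{defn}

Each coordinate $x_i$ is a $D$-feature for every $D\ge1$. Let $u$ be a $D$-feature and let $L$ have order $d$. Applying $L$ to $(1-u^2)f\bar f$ gives
\begin{equation}\label{eq:contract}
\|uf\|_L\le\|f\|_L\qquad\text{if }\deg f\le d-D.
\end{equation}
Moreover, if $d\ge qD$, there is a finitely supported probability measure $\pi$ on $[-1,1]$ with
\begin{equation}\label{eq:marginal}
L(f(u))=\int f\,d\pi\qquad\text{for all univariate $f$ of degree at most }2q.
\end{equation}
Indeed, if $f\ge0$ on $[-1,1]$, then $f(u)\in M_{n,2qD}$ by the Markov--Luk\'acs theorem. So the vector $(L(u^j))_{j\le2q}$ lies in the convex hull of the moment curve over $[-1,1]$. We call $\pi$ a \emph{marginal} of $u$.

The next lemma compares $L(F(u))$ with $F(L(u))$. The bound on mixed moments in its proof is as in Lasserre and Netzer~\cite{LasserreNetzer}.

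\begin{lemma}\label{lem:taylor}
Let $u=(u_1,\ldots,u_A)$ be $D$-features, let $q\ge m\ge1$, and let $L$ have order at least $qD$. Put $c=L(u)\in\R^A$. For $y\in\R^A$, put $\Delta=\big(\sum_aL((u_a-y_a)^{2q})\big)^{1/(2q)}$. If $F$ has degree at most $m$ and $|\partial^\alpha F(c)|\le2\Lambda^{|\alpha|}$ for all $\alpha$, then
$$
|L(F(u))-F(c)|\le2\sum_{j=2}^m\frac{(2A\Lambda\Delta)^j}{j!}.
$$
\end{lemma}
\begin{proof}
The inequalities of Jensen and Minkowski for a marginal of $u_a$ give $L((u_a-c_a)^{2q})\le(2\Delta)^{2q}$. Fix $\sigma>2\Delta$ and let $z=(u-c)/\sigma$, so that $L(z_a^{2q})\le1$.

We claim that $L(z^{2\beta})\le1$ whenever $|\beta|\le q$. Among the exponents $\beta$ with $|\beta|\le q$ that maximize $L(z^{2\beta})$, choose one of largest Euclidean norm. Suppose it is not $0$ or $q$ times a unit vector. Then it is the midpoint of two distinct exponents $\beta',\beta''$ of degree at most $q$. As $L(z^{2\beta})\le\|z^{\beta'}\|_L\|z^{\beta''}\|_L$, both are maximizers. One of them has larger Euclidean norm than $\beta$, a contradiction. This proves the claim.

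Consequently $|L((u-c)^\alpha)|\le\sigma^{|\alpha|}$ for $|\alpha|\le m$. Now expand $F$ at $c$ and apply $L$. The linear terms vanish, and $\sum_{|\alpha|=j}1/\alpha!=A^j/j!$. Letting $\sigma$ decrease to $2\Delta$ completes the proof.
\end{proof}

A pseudo-expectation of order $d$ is \emph{Boolean} if it vanishes on all multiples of the $g_i$ of degree at most $2d$. It is then nonnegative on $\cT_{n,2d}$. Our lower bounds start from two known constructions.

\begin{theorem}[\cite{GrigorievKnapsack,Laurent}]\label{thm:knapsack}
For odd $n\ge3$ there is a Boolean pseudo-expectation of order $(n-1)/2$ with $L((x_1+\cdots+x_n)^2)=0$.
\end{theorem}

\begin{theorem}[\cite{GrigorievParity,Schoenebeck}]\label{thm:xor}
There is a constant $c_0>0$ such that, for all large $N$, there is a system of equations $\prod_{i\in e}x_i=\beta_e$, with $e\subseteq[N]$, $|e|=3$ and $\beta_e\in\{\pm1\}$, that has the following properties. Every $x\in\{\pm1\}^N$ violates at least one third of the equations. Some Boolean pseudo-expectation of order at least $c_0N$ satisfies $L(\prod_{i\in e}x_i)=\beta_e$ for all of them.
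\end{theorem}

\section{Localization}\label{sec:loc}

We will write a pseudo-expectation, up to an exponentially small error, as an average of pseudo-expectations under which given features are nearly constant. The weights are built from the following window function. It is essential that the bound does not deteriorate when $q$ is as large as $\log A$.

\begin{lemma}\label{lem:window}
For integers $A,q\ge1$ and real $\rho>0$, there is a real function $\phi\in C^q(\R^A)$, supported in $\{\|\xi\|_1\le\rho\}$, with $\|\phi\|_2=1$ and
$$
\|\partial_a^j\phi\|_2\le16^{q+1}\left(\frac{C(A+q\sqrt A)}{\rho}\right)^j\qquad(1\le a\le A,\ 0\le j\le q),
$$
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix a real Schwartz function $f$ on $\R$ with $\|f\|_2=1$ whose Fourier transform is supported in $[-1,1]$. Then $\|f^{(j)}\|_2\le1$ for all $j$. Let $\kappa^2=\int\tau^2f(\tau)^2\,d\tau$ and $R=2\kappa\sqrt A+q$. Define
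$$
\phi_0(\xi)=\chi(\xi)\prod_{a=1}^Af(\xi_a),\qquad\chi(\xi)=\big(1-|\xi|^2/R^2\big)_+^{q+1}.
$$
Under the probability density $\prod_af(\xi_a)^2$, the mean of $|\xi|^2$ is at most $R^2/4$. So $|\xi|^2\le R^2/2$ with probability at least $1/2$, and hence $\|\phi_0\|_2\ge2^{-q-2}$.

For $|\xi|\le R$ and complex $\zeta$ with $|\zeta|=R$, we have $|1-(|\xi|^2+2\xi_a\zeta+\zeta^2)/R^2|\le4$. Cauchy's estimate thus gives $|\partial_a^j\chi|\le4^{q+1}j!/R^j\le4^{q+1}$ for $j\le q$. By the Leibniz rule,
$$
\|\partial_a^j\phi_0\|_2\le2^q4^{q+1}\le16^{q+1}\|\phi_0\|_2.
$$
Finally, $\phi_0$ is supported in $\{\|\xi\|_1\le R\sqrt A\}$. Take $\phi(\xi)$ proportional to $\phi_0(R\sqrt A\,\xi/\rho)$.
\end{proof}

\begin{proposition}[Localization]\label{prop:loc}
Let $s\ge2$ and $D\ge1$ be integers, and let $L$ have order at least $2sD$. Suppose we are given one or two lists of $D$-features $u_a$. Let list $\nu$ have length $A_\nu$, and let $q_\nu\ge1$ be an integer with
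\begin{equation}\label{eq:qcond}
A_\nu\le2^{q_\nu},\qquad2q_\nu\log_2s\le s.
\end{equation}
Then there are a random real vector $y=(y_a)$, with one entry for each feature, and pseudo-expectations $L_y$ of order $sD$ such that the following hold.
\begin{enumerate}[(a)]
\item For real $h$ with $\deg h\le sD$, we have $|\E\,L_y(h)-L(h)|\le2^{2-s}\|h\|_L$.
\item For each list, the quantity $\Delta_\nu(y)=\big(\sum_{a\text{ in list }\nu}L_y((u_a-y_a)^{2q_\nu})\big)^{1/(2q_\nu)}$ satisfies
$$
\big(\E\,\Delta_\nu(y)^{2q_\nu}\big)^{1/(2q_\nu)}\le\frac{C(A_\nu+q_\nu\sqrt{A_\nu})}{s},
$$
where $C$ is an absolute constant.
\end{enumerate}
\end{proposition}
\begin{proof}
For each list take the function of Lemma~\ref{lem:window} with $\rho=s/22$, and let $\phi$ be the tensor product of these functions. Then $\|\phi\|_2=1$, and $\|\xi\|_1\le s/11$ on the support of $\phi$. All $\xi$ below lie in this support. With $A$ the total number of features, define polynomials in $x$ by
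$$
e_l(\xi)=\frac{(\ii\,\xi\cdot u)^l}{l!},\qquad E(\xi)=\sum_{l=0}^se_l(\xi),\qquad
W_y=(2\pi)^{-A/2}\int\phi(\xi)E(\xi)e^{-\ii\xi\cdot y}\,d\xi.
$$
Then $\deg W_y\le sD$. Put $\omega(y)=\|W_y\|_L^2$. If $\omega(y)>0$, then
$$
L_y(h)=L(W_y\overline{W_y}\,h)/\omega(y)
$$
is a pseudo-expectation of order $sD$. If $\omega(y)=0$, then $L(W_y\overline{W_y}\,h)=0$ for $\deg h\le sD$, by Cauchy--Schwarz. We let $y$ have density $\omega/Z$, where $Z=\int\omega$. The next step shows that $Z$ is close to $1$.

\emph{Proof of (a).} Plancherel's theorem, applied to the coefficients of $W_y$, gives
$$
\int L(W_y\overline{W_y}\,h)\,dy=\int\phi(\xi)^2L\big(E(\xi)\overline{E(\xi)}\,h\big)\,d\xi.
$$
As $E$ is a truncated exponential, we have $E\overline E=1+\sum_{l=s+1}^{2s}\gamma_l(\xi\cdot u)^l$ with $|\gamma_l|\le2^l/l!$. By~\eqref{eq:contract}, $\|(\xi\cdot u)^l\|_L\le(s/11)^l$ for $l\le2s$. Since $l!\ge(l/e)^l$ and $2e/11<1/2$, it follows that
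\begin{equation}\label{eq:unitary}
|L(E\overline E\,h)-L(h)|\le\|h\|_L\sum_{l>s}2^{-l}=2^{-s}\|h\|_L.
\end{equation}
Taking $h=1$ shows that $|Z-1|\le2^{-s}\le1/4$. Now (a) follows from~\eqref{eq:unitary} and $|L(h)|\le\|h\|_L$.

\emph{Proof of (b).} Fix a feature $u_a$ in list $\nu$. Write $q=q_\nu$, $\delta=(A_\nu+q\sqrt{A_\nu})/s$ and $\mathcal D=u_a+\ii\,\partial/\partial\xi_a$. Integration by parts shows that $(u_a-y_a)^qW_y$ is the Fourier transform of $\mathcal D^q(\phi E)$. Hence
\begin{equation}\label{eq:planch}
Z\cdot\E\,L_y((u_a-y_a)^{2q})\le\int\|(u_a-y_a)^qW_y\|_L^2\,dy=\int\|\mathcal D^q(\phi E)\|_L^2\,d\xi.
\end{equation}
We have $\mathcal DE=u_ae_s$ and $\mathcal De_l=u_a(e_l-e_{l-1})$. For $1\le j\le q$, the polynomial $\mathcal D^jE$ is therefore $u_a^j$ times a signed sum of $2^{j-1}$ terms $e_l$ with $s-q<l\le s$. By~\eqref{eq:qcond} these indices satisfy $l>s/2$, and
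$$
\|e_l\|_L\le\Big(\frac{es}{11\,l}\Big)^l\le2^{-s/2}\le s^{-q}.
$$
Also $\|E\|_L\le2$ by~\eqref{eq:unitary}. Thus $\|\mathcal D^jE\|_L\le2(2/s)^j$ for $0\le j\le q$. We insert this bound and Lemma~\ref{lem:window} into
$$
\mathcal D^q(\phi E)=\sum_{j=0}^q\binom qj\big((\ii\partial_a)^{q-j}\phi\big)\,\mathcal D^jE.
$$
It follows that the square root of the right-hand side of~\eqref{eq:planch} is at most $2\cdot16^{q+1}(C\delta+2/s)^q$. Since $\delta\ge1/s$, this is at most $(C\delta)^q$ for a larger $C$. Summing over the $A_\nu\le2^q$ features in the list proves (b).
\end{proof}

\begin{corollary}\label{cor:loc}
In Proposition~\ref{prop:loc}, let $u=(u_1,\ldots,u_A)$ be the first list, let $q=q_1\ge m\ge1$, and put $c_y=L_y(u)$. Let $F$ have degree at most $m$, and let $\Lambda\ge1$ be such that $|\partial^\alpha F|\le2\Lambda^{|\alpha|}$ for all $\alpha$, at the origin and at all points $c_y$. If
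$$
\eta:=A\Lambda(A+q\sqrt A)/s\le1/4,
$$
then $|L(F(u))-\E\,F(c_y)|\le C\eta^2$ for an absolute constant $C$.
\end{corollary}
\begin{proof}
Expanding $F$ at the origin and using~\eqref{eq:contract} gives $\|F(u)\|_L\le2e^{A\Lambda}\le2e^{s/4}\le2^{1+s/2}$. So by (a),
$$
|L(F(u))-\E\,L_y(F(u))|\le2^{3-s/2}\le C/s^2\le C\eta^2.
$$
By (b) and Jensen's inequality, $\E\,(2A\Lambda\Delta_1(y))^j\le(C\eta)^j$ for $j\le2q$. Lemma~\ref{lem:taylor}, applied to each $L_y$, now bounds $\E\,|L_y(F(u))-F(c_y)|$ by $2\sum_{j\ge2}(C\eta)^j/j!=O(\eta^2)$.
\end{proof}

A first consequence is a bound without any symmetry that is polynomial in $n$ and $m$ jointly. We use \emph{Markov's inequality}: a univariate polynomial $f$ of degree at most $m$ satisfies $\max_I|f'|\le2m^2|I|^{-1}\max_I|f|$ on every compact interval $I$.

\begin{proposition}\label{prop:general}
There is an absolute constant $C_0$ such that the following holds for $n,m\ge1$ and $0<\eps\le1$. If $p\in\R[x_1,\ldots,x_n]$ is normalized and has degree at most $m$, then $p+\eps\in M_{n,r}$ for all even $r\ge C_0\,nm^2(n+m\sqrt n)/\sqrt\eps$.
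\end{proposition}
\begin{proof}
Let $L$ have order $r/2$. Take $D=1$, $s=\lfloor r/4\rfloor$, and the single list $x_1,\ldots,x_n$ with $q=m+\lceil\log_2n\rceil$. Then $q\le2mn$ and $s\ge C_0m^2n^2/8$, so~\eqref{eq:qcond} holds for large $C_0$.

By Markov's inequality, $|\partial^\alpha p|\le m^{2|\alpha|}$ on $H_n$, and all $c_y$ lie in $H_n$. We apply Corollary~\ref{cor:loc} with $F=p$ and $\Lambda=m^2$. As $\lceil\log_2n\rceil\le2\sqrt n$, we have $\eta\le C\sqrt\eps/C_0$. Since $p(c_y)\ge0$, we get $L(p)\ge-C\eta^2>-\eps$ for large $C_0$. Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

\section{Symmetric polynomials}\label{sec:sym}

Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$
v(\tau)=(T_1(\tau),\ldots,T_m(\tau)),\qquad w(x)=\frac1n\sum_{i=1}^nv(x_i),\qquad\cK=\operatorname{conv}v([-1,1])\subseteq\R^m.
$$
Then $w(H_n)\subseteq\cK$. The first $m$ power sums are affine functions of $w$. So every symmetric polynomial $p$ of degree at most $m$ can be written as $p=F(w)$ with $\deg F\le m$.

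Each $w_j$ is an $m$-feature. Indeed, $1-T_j(\tau)^2$ is $1-\tau^2$ times a square, and
$$
1-w_j^2=\frac1n\sum_i\big(1-T_j(x_i)^2\big)+\frac1{n^2}\sum_{i<i'}\big(T_j(x_i)-T_j(x_{i'})\big)^2.
$$

\subsection{Rounding}

We know that $F\ge0$ on $w(H_n)$, but $F$ may be negative elsewhere on $\cK$. The following randomized form of the Shapley--Folkman lemma controls this.

\begin{lemma}\label{lem:round}
Let $\pi_1,\ldots,\pi_n$ be finitely supported probability measures on $[-1,1]$, and let $c=\frac1n\sum_i\int v\,d\pi_i$. There is a random point $X\in H_n$ with $\E\,w(X)=c$ such that $V=\E\,|w(X)-c|^2$ satisfies
$$
V\le\frac{m^2}{n^2}\qquad\text{and}\qquad V\le\frac{m^6}{n^2}\Big(\sum_{i=1}^n\int(\tau-z_i)^{2q}\,d\pi_i(\tau)\Big)^{1/q}
$$
for all $z\in\R^n$ and all integers $q\ge1$.
\end{lemma}
\begin{proof}
Consider the tuples $(\mu_1,\ldots,\mu_n)$ of probability measures with $\operatorname{supp}\mu_i\subseteq\operatorname{supp}\pi_i$ and $\frac1n\sum_i\int v\,d\mu_i=c$. They form a polytope, defined by nonnegativity of the weights and $n+m$ equations. A vertex has at most $n+m$ nonzero weights, so at most $m$ of its measures are not point masses.

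Choose a random vertex $(\mu_i)$ with mean $(\pi_i)$. Given this vertex, draw $X_i$ from $\mu_i$, independently for each $i$. Conditionally on the vertex, $w(X)$ has mean $c$, and the mean of $|w(X)-c|^2$ is
$$
\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^m\operatorname{Var}_{\mu_i}(T_j).
$$
At most $m^2$ terms are nonzero, and each is at most $1$. This is the first bound. Since $|T_j'|\le m^2$ on $[-1,1]$, each term is also at most
$$
m^4\int(\tau-z_i)^2\,d\mu_i\le m^4\Big(\sum_{i'=1}^n\int(\tau-z_{i'})^{2q}\,d\mu_{i'}\Big)^{1/q}.
$$
Averaging over the vertex and using Jensen's inequality gives the second bound.
\end{proof}

\begin{lemma}\label{lem:body}
Let $n\ge4m^{7/2}$, and let $p=F(w)$ be normalized, with $\deg F\le m$. Then $|\partial^\alpha F|\le2(4m^2)^{|\alpha|}$ on $\cK$ for all $\alpha$. Moreover, in the situation of Lemma~\ref{lem:round} we have $F(c)\ge-16m^5V$.
\end{lemma}
\begin{proof}
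Integrate $v$ against the probability densities $(1\pm T_j(\tau))/(\pi\sqrt{1-\tau^2})$. This shows that $\cK$ contains $\pm\mathbf e_j/2$ for each unit vector $\mathbf e_j$, and hence also the origin.

Let $Q$ have degree at most $m$, and let $z\in\cK$. Markov's inequality on the two segments from $z$ to $\pm\mathbf e_j/2$ gives $|\nabla Q(z)\cdot(\pm\mathbf e_j/2-z)|\le2m^2\max_\cK|Q|$. Subtracting, we find $|\partial_jQ(z)|\le4m^2\max_\cK|Q|$. With $B=\max_\cK|F|$, iteration gives $|\partial^\alpha F|\le B(4m^2)^{|\alpha|}$ on $\cK$.

Now let $c$ and $X$ be as in Lemma~\ref{lem:round}. As $\cK$ is convex and $\E\,w(X)=c$, Taylor's theorem gives
\begin{equation}\label{eq:roundtaylor}
|\E\,p(X)-F(c)|\le\tfrac12B(4m^2)^2\,\E\,\|w(X)-c\|_1^2\le8Bm^5V.
\end{equation}
Every $c\in\cK$ arises in this way, with all $\pi_i$ equal. Hence $B\le1+8Bm^7/n^2\le1+B/2$, that is, $B\le2$. The last claim follows from~\eqref{eq:roundtaylor} and $p(X)\ge0$.
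\end{proof}

\subsection{The optimal rate}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $r\ge C_1m^9/\sqrt\eps$ be even, where $C_1$ is a large absolute constant. If $n<4m^{7/2}$, then $nm^2(n+m\sqrt n)\le24m^9$, and Proposition~\ref{prop:general} applies. So assume $n\ge4m^{7/2}$, and write $p=F(w)$.

Let $L$ have order $r/2$. We apply Proposition~\ref{prop:loc} with $D=m$ and $s=\lfloor r/(4m)\rfloor$. The first list is $w_1,\ldots,w_m$, with $q_1=m$. If $n\le s$, we add the second list $x_1,\ldots,x_n$, with $q_2=\lceil\log_2n\rceil$. Since $s\ge C_1m^8/8$, condition~\eqref{eq:qcond} holds for both lists.

Let $\pi_{y,i}$ be a marginal of $x_i$ under $L_y$, valid up to degree $2sm$. Then
$$
c_y=L_y(w)=\frac1n\sum_i\int v\,d\pi_{y,i}\in\cK.
$$
By Lemma~\ref{lem:body}, Corollary~\ref{cor:loc} applies with $\Lambda=4m^2$ and $\eta\le8m^{9/2}/s$. It gives
\begin{equation}\label{eq:global}
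L(p)\ge\E\,F(c_y)-Cm^9/s^2.
\end{equation}
To bound $F(c_y)$, we apply Lemmas~\ref{lem:round} and~\ref{lem:body} to the measures $\pi_{y,i}$. If $n>s$, the first bound on $V$ gives
$$
F(c_y)\ge-16m^7/n^2\ge-16m^7/s^2.
$$
If $n\le s$, we use the second bound, with $q=q_2$ and with $z$ the part of $y$ that belongs to the second list. This gives
$$
F(c_y)\ge-16m^{11}\Delta_2(y)^2/n^2.
$$
As $q_2\le2\sqrt n$, Proposition~\ref{prop:loc}(b) shows that $\E\,\Delta_2(y)^2\le Cn^2/s^2$, and the factors $n^2$ cancel. In both cases,~\eqref{eq:global} yields
$$
L(p)\ge-Cm^{11}/s^2\ge-64Cm^{13}/r^2>-\eps
$$
for large $C_1$. By Lemma~\ref{lem:dual}, $p+\eps\in M_{n,r}$.

For the converse, let $n=r+1$ and
$$
p=\frac{(x_1+\cdots+x_n)^2+g_1+\cdots+g_n-1}{n^2-1}.
$$
This polynomial is symmetric and multilinear. As $n$ is odd, it takes values in $[0,1]$ at the vertices of $H_n$, so it is normalized. The functional of Theorem~\ref{thm:knapsack} is nonnegative on $\cT_{n,r}$ and has $L(p)=-1/(n^2-1)=-1/(r(r+2))$.
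\end{proof}

\section{Hypergraph symmetries}\label{sec:hyper}

An invariant of a graph is not a function of a few power means, so Section~\ref{sec:sym} does not apply here. Instead, we write $p$ exactly as an average of almost nonnegative polynomials that each involve few variables.

Fix $\ell,k,t,m$, and put $\bar m=ktm$. For an integer $s\ge1$, define a random map $h\colon[\ell]\to[\ell]$ as follows~\cite{Zhandry}. Colour the points of $[\ell]$ independently and uniformly with $s$ colours. Then send the colours that occur to $[\ell]$ by a uniformly random injection. The image of $h$ has at most $s$ points.

Let $h_1,\ldots,h_t$ be independent copies of this map, and write $\mathbf h=(h_1,\ldots,h_t)$. For $x$ indexed by $\Omega(\ell,k,t)$, define
$$
(x^{\mathbf h})_{(S_1,\ldots,S_t)}=
\begin{cases}
x_{(h_1(S_1),\ldots,h_t(S_t))}&\text{if each $h_i$ is injective on $S_i$,}\\
0&\text{otherwise.}
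\end{cases}
$$
Then $x\mapsto x^{\mathbf h}$ maps $H_n$ into itself and involves at most $s^{kt}$ of the variables.

Let $\mathcal I$ be the space of $S_\ell^t$-invariant polynomials of degree at most $m$, with the supremum norm on $H_n$. For $f\in\mathcal I$, put $(B_sf)(x)=\E\,f(x^{\mathbf h})$. Composing $h_i$ with a permutation does not change its distribution, so $B_s$ maps $\mathcal I$ to itself.

\begin{lemma}\label{lem:shuffle}
If $s\ge4\bar m^2$, then $\|B_sf-f\|_\infty\le16\bar m^4\|f\|_\infty/s$ for all $f\in\mathcal I$.
\end{lemma}
\begin{proof}
Prescribe the values of $h$ at $j$ distinct points, and suppose that $j'$ distinct values occur. With $\tau=1/s$, this event has probability
$$
\frac{\tau^{\,j-j'}\prod_{i=0}^{j'-1}(1-i\tau)}{\ell(\ell-1)\cdots(\ell-j'+1)}
$$
for every $s\ge1$. This is a polynomial in $\tau$ of degree at most $j$. Its value at $\tau=0$ is the probability of the same event for a uniformly random permutation.

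A monomial of degree at most $m$ in $x^{\mathbf h}$ depends on at most $km$ values of each $h_i$. Hence, for fixed $x\in H_n$, there is a polynomial $\Phi$ of degree at most $\bar m$ with $\Phi(1/s)=(B_sf)(x)$ for all $s\ge1$. The value $\Phi(0)$ is the average of $f$ over the $S_\ell^t$-orbit of $x$, which is $f(x)$.

Let $\tau_0=1/(4\bar m^2)$, $I=[0,\tau_0]$ and $\beta=\max_I|\Phi|$. By Markov's inequality, $|\Phi'|\le2\bar m^2\beta/\tau_0$ on $I$. Every point of $I$ lies within $\tau_0^2$ of a point $1/s\in I$, where $|\Phi|\le\|f\|_\infty$. So $\beta\le\|f\|_\infty+\beta/2$. It follows that $|\Phi'|\le16\bar m^4\|f\|_\infty$ on $I$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
If $\ell\le km+1$, then $n\le\ell^{kt}\le(2km)^{kt}$, and Proposition~\ref{prop:general} suffices. Otherwise, each monomial of degree at most $m$ is fixed by a transposition in each of the $t$ factors. Its orbits under $A_\ell^t$ and $S_\ell^t$ then coincide, so $p\in\mathcal I$.

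Take $s=\lceil64\bar m^4/\eps\rceil$. By Lemma~\ref{lem:shuffle}, $B_s$ differs from the identity by at most $\eps/4$ in operator norm. The Neumann series therefore gives $f\in\mathcal I$ with
$$
B_sf=p,\qquad\|f-p\|_\infty\le\eps/3.
$$
For each outcome $\mathbf h$, the polynomial $\frac12(f(x^{\mathbf h})+\eps/3)$ is normalized, has degree at most $m$, and involves at most $s^{kt}$ variables. Apply Proposition~\ref{prop:general} in those variables, with $\eps/3$ in place of $\eps$. We obtain
$$
f(x^{\mathbf h})+\eps\in M_{n,r}\qquad\text{for all even }r\ge Cs^{2kt}m^3/\sqrt\eps.
$$
Averaging over $\mathbf h$ gives $p+\eps\in M_{n,r}$. Since $s\le(2\bar m/\eps)^7$, the bound on $r$ has the stated form.
\end{proof}

\section{Small groups and the classification}\label{sec:groups}

\subsection{Making a hard instance invariant}

We write $(gx)_i=x_{g^{-1}(i)}$ for $g\in S_n$. The plan is to find a vertex of the cube whose images under $G$ are far apart, and to place a copy of a hard instance near each image.

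\begin{lemma}\label{lem:far}
Let $G\le S_n$ be transitive, $n\ge2$, and put $b=\lceil\log_2|G|\rceil$ and $\mu=n/b$. If $\mu\ge24b$, then there is $z\in\{\pm1\}^n$ with $\|z-gz\|_1\ge\mu/6$ for all $g\in G\setminus\{1\}$.
\end{lemma}
\begin{proof}
We first recall why each $g\ne1$ moves at least $\mu$ points. Choose points one at a time, so that each at least halves the pointwise stabilizer. This gives a set $S$ of at most $b$ points whose pointwise stabilizer is trivial. Every translate of $S$ has the same property, so it contains a point moved by $g$. By transitivity, a random translate contains $|S||\operatorname{supp}g|/n$ such points on average. Hence $|\operatorname{supp}g|\ge\mu$.

The cycles of $g$ thus contain at least $\mu/3$ disjoint pairs $\{i,g(i)\}$. Choose $z$ uniformly at random. By Hoeffding's inequality, with probability at least $1-e^{-\mu/24}$ we have $z_i\ne z_{g(i)}$ for at least a quarter of these pairs. In that case $\|z-gz\|_1\ge\mu/6$. A union bound concludes the proof, as $2^be^{-\mu/24}<1$.
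\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\mu$ and $z$ be as in Lemma~\ref{lem:far}, and fix a set $I\subseteq[n]$ of size $N=\lfloor\mu/48\rfloor$. The hypothesis $n\ge Cb^3$ allows us to assume that $N/b^2$ exceeds any given absolute constant. Take the system of Theorem~\ref{thm:xor} in the variables $x_i$, $i\in I$, and let $J$ be the number of its equations. Put
$$
f=\frac16-\frac1{2J}\sum_e\beta_e\prod_{i\in e}x_i.
$$
At a vertex, $f$ equals the fraction of violated equations minus $1/3$. As $f$ is multilinear, $0\le f\le2/3$ on $H_n$.

Next define
$$
\lambda(x)=1-\frac1{2n}\sum_{i\notin I}(1-z_ix_i),\qquad\theta=\frac1{48b}.
$$
We have $0\le\lambda\le1$ on $H_n$, and $\lambda=1$ on the face $\mathcal F=\{x\in H_n:x_i=z_i\text{ for }i\notin I\}$. If $x\in H_n$ and $\lambda(x)>1-\theta$, then $\|x-z\|_1<2n\theta+2N\le\mu/12$. By the choice of $z$ and the triangle inequality,
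\begin{equation}\label{eq:unique}
\text{for each $x\in H_n$, at most one $g\in G$ has $\lambda(gx)>1-\theta$.}
\end{equation}
Let $a=48b(b+5)$, so that $|G|(1-\theta)^a\le2^be^{-b-5}<1/100$, and set
$$
p(x)=\sum_{g\in G}\lambda(gx)^af(gx).
$$
This polynomial is $G$-invariant and has degree at most $a+3=O(b^2)$. By~\eqref{eq:unique}, $0\le p\le2/3+1/100$ on $H_n$, so $p$ is normalized.

Let $L$ be the functional of Theorem~\ref{thm:xor}, extended to all variables by substituting $x_i=z_i$ for $i\notin I$. It is a Boolean pseudo-expectation of order at least $c_0N\ge a+3$. The term $g=1$ contributes $L(f)=-1/3$ to $L(p)$.

For $g\ne1$, the affine function $\lambda(gx)$ takes values in $[0,1-\theta]$ on $\mathcal F$, by~\eqref{eq:unique}. After the substitution, the absolute values of its coefficients therefore sum to at most $1-\theta$. For $f(gx)$ the corresponding sum is at most $1$. By Lemma~\ref{lem:dual}, $|L(\lambda(gx)^af(gx))|\le(1-\theta)^a$. Altogether,
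$$
L(p)\le-\frac13+\frac1{100}<-\frac14.
$$
So $p+1/4\notin\cT_{n,r}$ for all even $r\le2c_0N$, and $2c_0N\ge c_0n/(48b)$.
\end{proof}

\begin{remark}
The exponent in Theorem~\ref{thm:hyper} has to grow linearly with $kt$. Fix $k,t$ with $kt\ge4$, take $G=S_\ell^t$, and let $\ell\to\infty$. Then $b=\Theta(\ell\log\ell)$ and $n=\Theta(\ell^{kt})$. Theorem~\ref{thm:small} gives invariant polynomials of degree at most $m=\Theta(b^2)$ that need $r\ge m^{(kt-1)/2-o(1)}$ for $\eps=1/4$.
\end{remark}

\subsection{Primitive groups}

We use the following form of the classification of large primitive groups.

\begin{theorem}[Mar\'oti~{\cite[Theorem 1.1]{Maroti}}]\label{thm:maroti}
Let $G\le S_n$ be primitive. Then one of the following holds:
\begin{enumerate}[(1)]
\item $A_\ell^t\le G\le S_\ell\wr S_t$, in the product action on $\Omega(\ell,k,t)$, where $n=\binom\ell k^t$;
\item $G$ is one of the four $4$-transitive Mathieu groups;
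\item $|G|<n^{1+\lfloor\log_2n\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
There are finitely many groups of each degree. So ``for all but finitely many $G$'' means ``whenever $n$ is large enough''. The implication (i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Let $G\in\mathcal G$ and $b=\lceil\log_2|G|\rceil$. If Theorem~\ref{thm:small} does not apply to $G$, then $n=O(b^3)$. If it does apply, then comparing it with (ii) gives $n/b=O(b^{2c})$. In both cases $n$ is bounded by a fixed polynomial in $b$, which gives (iii).

(iii)$\Rightarrow$(iv). For large $n$, only case (1) of Theorem~\ref{thm:maroti} is possible. Since $k\le\ell/2$, we have $n\ge\ell^t$ and $n\ge(\ell/k)^{kt}\ge2^{kt}$. Therefore
$$
n^\gamma\le\log_2|G|\le t\ell\log_2\ell+t\log_2t\le\ell\log_2n+(\log_2n)^2.
$$
Together with $k\le\log_2n$, this shows that $\ell/k\ge n^{\gamma/2}$ for large $n$. Now $n\ge(\ell/k)^{kt}$ gives $kt\le2/\gamma$.

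(iv)$\Rightarrow$(i). Apply Theorem~\ref{thm:hyper} to the groups that contain $A_\ell^t$ with $kt\le\kappa$. Apply Proposition~\ref{prop:general} to the finitely many others.
\end{proof}

\section{Further remarks}\label{sec:remarks}

\begin{remark}
All four theorems carry over to the Boolean quotient relaxation considered in~\cite[Section 6]{Polak}. For the upper bounds, apply the theorem to the multilinear representative of a function on $\{\pm1\}^n$, and reduce the certificate modulo the $g_i$. The lower bounds were proved with Boolean pseudo-expectations.
\end{remark}

We have not tried to optimize the exponent $9$ in Theorem~\ref{thm:sym}. It cannot be smaller than $1$, as the following example shows. Let $r$ be even, let $n=r+1$, and let $j$ be odd with $4j\le r+2$. Consider the polynomial
$$
P(\tau)=(\tau^2-1)\big(T_j(\tau/n)/\tau\big)^2
$$
of degree $2j$. It takes values in $[0,1]$ at the odd integers in $[-n,n]$. So the multilinear representative $p$ of $P(x_1+\cdots+x_n)$ is symmetric and normalized. By Cauchy--Schwarz, the functional of Theorem~\ref{thm:knapsack} vanishes on $(x_1+\cdots+x_n)^i$ for $1\le i\le r/2+1$. Hence $L(p)=P(0)=-j^2/(r+1)^2$.

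\begin{problem}
What is the infimum of the exponents $a$ for which degree $O(m^a/\sqrt\eps)$ suffices in Theorem~\ref{thm:sym}? It lies between $1$ and $9$.
\end{problem}

Theorem~\ref{thm:hyper} applies to every group that contains $A_\ell^t$, and Theorem~\ref{thm:small} to every transitive group of small order. Outside the primitive case they do not cover all groups.

\begin{problem}
Which families of imprimitive or intransitive groups satisfy condition (i) of Theorem~\ref{thm:class}?
\end{problem}

\end{document}
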